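# Nearly Tight Size Complexity of the Dice Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A read-once branching program needs $\Theta(\varepsilon^{-3})$ nodes to distinguish two nearly fair coins whose biases differ by $\varepsilon$ [Braverman-Garg-Zamir *FOCS*'21]. We ask what replaces this law when there are many hypotheses. Fix a number of faces, and let $H$ be any finite list of dice whose face probabilities are bounded below by a constant. We show that the smallest program that identifies a die from $H$ has size $\rho^{1+o(1)}$, where

$$\rho=\max_{K\subseteq H,\ |K|\ge 2}\ \frac{|K|}{\operatorname{diam}(K)^3}.$$

Estimating the bias of a coin to within $\varepsilon$ turns out to cost no more than one test: the optimal size is $\Theta(\varepsilon^{-3})$, whereas counting and binary search use order $\varepsilon^{-4}$. The same bound holds for three-faced dice, and it fails for four.

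We also show that width $O(\log n)$ suffices to decide *every* property of a $(d+1)$-faced die, again with probabilities bounded below, from $n$ rolls at resolution $n^{-c}$, for any constant $c<1/\max(3,d)$. For any larger constant $c$, some property requires width $n^{\Omega(1)}$.

## 1 Introduction

**The dice problem.** A die has faces $0,1,\dots,d$. We describe it by its probabilities $p=(p_1,\dots,p_d)$ and measure distances in the $\ell_\infty$ norm. A read-once branching program (ROBP) sees independent rolls of an unknown die. It may be asked to identify the die from a known list, to estimate it, or to decide whether it has some property. The coin problem is the case of two faces and two hypotheses.

Braverman, Garg and Zamir [BGZ21] showed that the coin problem is governed by the *size* of the program, meaning the number of nodes that read an input. Bias $\varepsilon$ requires size $\Theta(\varepsilon^{-3})$. A program that handles many hypotheses solves many coin problems at once. Our question is to what extent these problems can use the same nodes.

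**Prior results.** Polynomial width is necessary for the coin problem at bias about $n^{-1/2}$ [BGW20]. The transition from logarithmic to polynomial width occurs at bias $n^{-1/3}$ [BGZ21].

For a list $H$ with minimum distance $\varepsilon$, the direct consequences of this work are far apart. The closest pair and the number of answers give a size lower bound of $\Omega(\varepsilon^{-3}+|H|)$. Testing each candidate in turn gives $\tilde O(|H|\varepsilon^{-3})$. Binary search is no better, since each branch needs its own copy of the last and finest test. The table compares these baseline bounds with ours.

| Task | Baseline lower bound | Baseline upper bound | This paper |
|---|---|---|---|
| Size, list $H$ | $\varepsilon^{-3}+\lvert H\rvert$ | $\tilde O(\lvert H\rvert\varepsilon^{-3})$ | $\rho(H)^{1+o(1)}$ |
| Size, estimation, $d\le2$ | $\varepsilon^{-3}$ | $\varepsilon^{-d-3}$ | $\Theta(\varepsilon^{-3})$ |
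| Size, estimation, $d=3$ | $\varepsilon^{-3}$ | $\varepsilon^{-6}$ | $\omega(\varepsilon^{-3})$ and $\tilde O(\varepsilon^{-3})$ |
| Size, estimation, $d\ge4$ | $\varepsilon^{-d}$ | $\varepsilon^{-d-3}$ | $\Theta(\varepsilon^{-d})$ |

Neither baseline is the truth in general. For a six-dimensional grid with spacing $\varepsilon$ and side $\sqrt\varepsilon$, they give $\varepsilon^{-3}$ and about $\varepsilon^{-6}$. The answer is $\varepsilon^{-4.5-o(1)}$.

**New upper bounds.** One fine test can serve many distant pairs of hypotheses, provided that it is run before the program knows which pair is relevant. Our programs therefore learn the digits of $p$ starting from the least significant one.

**New lower bound.** Sharing has a limit. We prove a direct sum theorem: identifying one of $N$ dice that lie within distance $\ell$ of each other takes $\Omega(N\ell^{-3})$ nodes. Up to a subpolynomial factor, this is the only obstruction.

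**Main theorems.** Throughout, $d\ge1$ and $0<\lambda\le\frac1{2(d+1)}$ are fixed, and hidden constants may depend on them. A die is *balanced* if every face has probability at least $\lambda$. Programs are deterministic and non-uniform, and must succeed with probability at least $2/3$ on every admissible die. For a finite list $H$ with $|H|\ge2$, let

$$\rho(H)=\max\{\,|K|/\operatorname{diam}(K)^3\ :\ K\subseteq H,\ |K|\ge2\,\}.$$

**Theorem 1.1** (Lists). *Let $H$ be a finite set of at least two balanced dice, and let $\rho=\rho(H)$. Every program identifying a die from $H$ has size $\Omega(\rho)$. Some such program has size at most $\rho\cdot\exp(O(\sqrt{\log\rho}\,\log\log\rho))$, as $\rho\to\infty$.*

**Theorem 1.2** (Estimation). *As $\varepsilon\to0$, the least size of a program that estimates every $(d+1)$-faced die to within $\varepsilon$ is*

- *$\Theta(\varepsilon^{-3})$ for $d=1,2$;*
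- *$\Omega(\varepsilon^{-3}\log\log\frac1\varepsilon)$ and $O(\varepsilon^{-3}\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^2)$ for $d=3$;*
- *$\Theta(\varepsilon^{-d})$ for $d\ge4$.*

*The upper bounds are attained by ROBPs of length $O(\varepsilon^{-2})$.*

We do not close the gap at $d=3$. The proof of the lower bound there does show that the upper bound in Theorem 1.1 cannot be improved to $O(\rho)$ in general.

A *property at resolution $\varepsilon$* is a pair of sets $A_0,A_1$ of balanced dice at distance at least $\varepsilon$ from each other. To decide it is to output $i$ when $p\in A_i$. The sets need not have any regularity.

**Theorem 1.3** (Properties). *Let $d^*=\max(3,d)$ and fix $\eta>0$. For all small $\varepsilon$, every property at resolution $\varepsilon$ is decided by an ROBP of length $O_\eta(\varepsilon^{-d^*-\eta})$ and width $O_\eta(\log\frac1\varepsilon)$. For some such property, every ROBP deciding it, of length $n$ and width $w$, satisfies $nw\log(2w)=\Omega(\varepsilon^{-d^*})$.*

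So the threshold $n^{-1/3}$ of [BGZ21] applies to all questions about a balanced die with at most four faces. One example is whether the bias of a coin is an even or an odd multiple of $\varepsilon$.

**Other Related Work.** For randomized automata without a clock, testing takes $\Theta(1/\varepsilon)$ states [HC70] and estimation takes $\Theta(1/\varepsilon^2)$ [LR86]. Jain and Tyagi [JT18] explain this gap. Theorem 1.2 shows that no such gap exists for program size. With a clock and unlimited samples, $N+1$ states handle $N$ hypotheses [Cov69, Kop75]. Working memory for streaming mean estimation is also studied in [WWD26], and [BOS24] surveys the area.

Several of our ingredients have precedents. Reading digits through periodic measurements, least significant first, is familiar from quantum phase estimation [Kit95, GN96]. Cai and Wei [CW24] use Gray code digits for distributed mean estimation. Randomly shifted grids [Aro98] and sparsification of public randomness [New91] are standard. Our width reduction uses the flattening and tensoring of [BGZ21]. Quadratic energies for mass splitting appear in work on overhang [PPT+09] and controlled diffusion [FPR18], and Lemma 5.1 adapts that idea.

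## 2 Proof Overview

### 2.1 Overview of the Upper Bounds

**Least significant digit first.** Toss a coin about $m^2$ times and count the heads modulo about $m$. This takes $O(m^3)$ nodes. It reveals the digit of $p$ at scale $1/m$, whatever the coarser digits are.

The next digit is eight times cheaper, but the program that reads it must be copied once for each value of the digits already stored. With $d$ coordinates, stage $k$ costs about $2^{kd}(m/2^k)^3$. The sum is dominated by its first term when $d<3$ and by its last term when $d>3$.

**Arbitrary lists.** For a sparse list, whole digits are too expensive to store. We store hashes just long enough to separate the candidates. The right hash lengths depend on how crowded $H$ is near the unknown die. We learn these crowding numbers one scale at a time, and forget everything else after each scale.

**Logarithmic width.** We replace the modular counter by a recursion of constant-size gadgets. Each gadget stretches many short intervals of biases at once. It also has flat regions, so a first phase chooses gadgets that avoid them.

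### 2.2 Overview of the Lower Bound

Put the uniform prior on a set $K$ of diameter $\ell$. For most $y\in K$, the posterior odds of $y$ must be driven past a constant, and one roll changes these odds by a factor of $1+O(\ell)$. An energy argument shows that this takes $\Omega(\ell^{-3})$ nodes *at which $y$ has constant posterior probability*. A node has this property for only $O(1)$ hypotheses, so the costs add.

### 2.3 Outline of the paper

Section 3 defines the model. Section 4 proves the upper bounds, and Section 5 proves the lower bounds. Appendix A analyzes the stretching gadget.

## 3 Preliminaries

**Definition 3.1.** A *program* is a finite directed acyclic multigraph in which every node is reachable from a single source. Each inner node has one outgoing edge per face, and each sink is labeled with an answer. The computation starts at the source and reads a fresh roll at each inner node. The *size* is the number of inner nodes. An *ROBP* of length $n$ and width $w$ is a program with layers $0,\dots,n$ of at most $w$ nodes each, whose edges go from one layer to the next.

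On independent rolls, programs are equivalent to the skip-forward programs of [BGZ21], extended to more faces and answers. An ROBP has size at most $nw$. Running a subprogram while remembering one of $R$ values multiplies its size by $R$. Replacing the remembered value by a function of it is free, since this only redirects edges.

**Modular counters.** Let $X$ be the number of times face $i$ appears in $t$ rolls. An ROBP of length $t$ and size at most $tM$ computes $X\bmod M$, and hence $X/t$ modulo $M/t$. Hoeffding's inequality gives

$$\Pr[\,|X/t-p_i|\ge\delta\,]\le2e^{-2t\delta^2}.\tag{1}$$

**Subroutines.** We also use programs in which each inner node runs an ROBP on fresh rolls and branches on its answer. Fix a topological order of the inner nodes. Initially only the source is *pending*. After some initial segment of the order has been processed, the pending nodes are the unprocessed nodes, including sinks, that have an edge from that segment. The next claim is the flattening and tensoring of [BGZ21] in the form we need.

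**Claim 3.2.** *Suppose that at most $w_0$ nodes are ever pending at once, and that each subroutine has width at most $w_1$. Then an ROBP of width at most $w_0+w_1$ has the same output distribution on every die. Its length is the sum of the subroutine lengths over all inner nodes.*

*Proof.* Give each inner node its own block of rolls, in topological order. During the block of $v$, the state is either a state of the subroutine of $v$ or the name of another pending node. In the second case the rolls are ignored. □

## 4 Dice Problem Upper Bounds

### 4.1 Estimating a Die

*Proof of the upper bounds in Theorem 1.2.* Let $m=2^L$ with $1/\varepsilon\le m<2/\varepsilon$. For a large constant $C$, put

$$c_k=\lceil C\ln(2+\min(k,L-k))\rceil,\qquad 1\le k\le L.$$

There are $L$ stages. Each stage is carried out for all faces $1,\dots,d$ before the next begins. We describe it for one face $i$. Write $\theta=mp_i$, and write $\hat\theta=mX/t$ for the empirical value in the current stage.

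**Stage 1.** Use a counter with $t=c_1m^2$ and $M=4c_1m$, which gives $\hat\theta\bmod4$. Let $z=\lfloor\hat\theta+\frac12\rfloor\in\{0,\dots,m\}$. The program does not know $z$, but it can store $z\bmod4$. Call the stage accurate if $|\hat\theta-\theta|<\frac12$. In that case $|z-\theta|\le1$.

**Stage $k$, for $2\le k\le L$.** The program holds $z\bmod2^k$. Use a counter with $t=c_k(m/2^k)^2$ and $M=2c_km/2^k$, which gives a fresh $\hat\theta$ modulo $2^{k+1}$. Call the stage accurate if $|\hat\theta-\theta|<2^{k-2}$. If all stages so far are accurate, then

$$|\hat\theta-z|<2^{k-2}+1\le2^{k-1}.$$

So $z$ is the member of its class modulo $2^k$ that is closest to $\hat\theta$. This determines $z\bmod2^{k+1}$, which the program stores.

After stage $L$ the program knows $z\bmod 2m$, and hence $z$. It outputs $z/m$ as its estimate of $p_i$. By (1), some stage is inaccurate with probability at most $2d\sum_ke^{-c_k/8}$, which is below $1/3$ for large $C$.

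During stage $k$ at most $2^{(k+1)d}$ values are remembered. The size is therefore

$$O\Big(m^3\sum_{k=1}^Lc_k^2\,2^{k(d-3)}\Big).$$

This is $O(m^3)$ for $d\le2$, $O(m^3L\log^2L)$ for $d=3$, and $O(m^d)$ for $d\ge4$. The program is layered, and its length is $O(\sum_kc_km^24^{-k})=O(m^2)$. □

### 4.2 Identifying a Die from a List

*Proof of the upper bound in Theorem 1.1.* Let $\varepsilon$ be the minimum distance in $H$. Then $\rho\ge|H|$ and $\rho\ge2\varepsilon^{-3}$. Put

$$B=2^{\lceil\sqrt{\log_2\rho}\,\rceil},\qquad s_j=2B^{-j},$$

and let $J$ be least with $s_J\le\varepsilon$. Then $J=O(\sqrt{\log\rho})$ and $s_J>\varepsilon/B$. We first construct a random program.

**Cells and digits.** Choose $u$ uniformly in $[0,1)^d$. The cube $-u+[0,2)^d$ contains $H$. For $0\le j\le J$, partition it into half-open cubes of side $s_j$, the *cells of level $j$*. A cell of level $J$ contains at most one point of $H$. Let $Q_j(p)$ be the level-$j$ cell containing $p$. The *$j$th digit* of $p$ specifies which of the $B^d$ children of $Q_{j-1}(p)$ is $Q_j(p)$.

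Let $\delta=1/(100dJ)$. Call $p$ *interior* if, for all $1\le j\le J$, it is at distance at least $\delta s_j$ from the boundary of $Q_j(p)$. For $j\ge1$ the number $1/s_j$ is an integer, so $u$ is uniform modulo $s_j$. A fixed $p$ is thus interior with probability at least $1-2\delta dJ=0.98$.

The $j$th digit depends only on the coordinates modulo $s_{j-1}$. To read it, use one counter per coordinate with $t=cB^{2j}$ and $M=ts_{j-1}$, and output the digit of the empirical vector. By (1), an integer $c=O(J^3)$ makes the error at most $1/(100J^2)$ for interior $p$. This reader has size $(BJ)^{O(1)}s_j^{-3}$.

**Weights and hashes.** The *weight* of a cell $Q$ that meets $H$ is $\lfloor\log_2|H\cap Q|\rfloor$. For $p\in H$, let $e_j$ be the weight of $Q_j(p)$. Then

$$2^{e_j}s_j^{-3}\le B^3\rho.\tag{2}$$

If the cell contains at least two points, this follows from the definition of $\rho$. Otherwise it follows from $s_j>\varepsilon/B$.

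For each level $j$ and each integer $0\le\Delta\le\log_2|H|$, choose a uniformly random function $h_{j,\Delta}$ from digits to a set of size $200J\cdot2^\Delta$. For the die $p$ we use $\Delta=e_{j-1}-e_j$. Fewer than $2^{\Delta+1}$ children of $Q_{j-1}(p)$ have weight $e_j$. So with probability at least $0.99$, at every level $j$, the cell $Q_j(p)$ is the only child of $Q_{j-1}(p)$ with its weight and its hash value.

**The program.** There are $J$ rounds. At the start of round $k$ the program remembers only the weights $e_0,\dots,e_{k-1}$. The weight $e_0$ is known in advance. Round $k$ has four steps.

1. Read digit $k$ and store it.
2. For $j=k-1,k-2,\dots,1$, read digit $j$ and store its hash under $h_{j,\,e_{j-1}-e_j}$.
3. Starting from $Q_0$, recover $Q_1,\dots,Q_{k-1}$ by choosing each time the unique child with the stored weight and hash. Recover $Q_k$ from digit $k$. If a choice is impossible or not unique, or if $Q_k$ misses $H$, halt with an arbitrary answer.
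4. If $k=J$, output the point of $H$ in $Q_J$. Otherwise keep the weights of $Q_0,\dots,Q_k$ and forget the rest.

Steps 3 and 4 read no rolls and are free. At most $J^2$ digits are read. Each $p\in H$ is therefore identified with probability at least $0.96$, over the shift, the hashes and the rolls.

**Analyzing the size.** In each round there are at most $(1+\log_2|H|)^J$ possible weight sequences. Each comes from a chain of cells meeting $H$, so each satisfies (2). Fix one of them. While digit $j<k$ is being read, the other stored data take at most

$$B^d\prod_{j<i<k}200J\cdot2^{e_{i-1}-e_i}\le B^d(200J)^J\,2^{e_j}$$

values. While digit $k$ is being read there are no other data. Multiplying by the size of the reader and using (2), the total size is at most

$$\rho\cdot(BJ)^{O(1)}\big(200J(1+\log_2\rho)\big)^J=\rho\cdot\exp\big(O(\sqrt{\log\rho}\,\log\log\rho)\big).$$

**Removing the randomness.** By Hoeffding's inequality and a union bound, there are $T=O(\log|H|)$ fixed programs whose average success probability is at least $0.8$ for every $p\in H$. We may take $T$ to be a power of two.

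Select one of them using $\log_2T$ bits. Each bit is the parity of the number of zeros in $O(\log T)$ fresh rolls. As $p$ is balanced, a suitable constant makes the selection $0.1$-close to uniform. The selector has size $O(T\log T)$. The resulting deterministic program succeeds with probability at least $0.7$ and satisfies the stated size bound. □

### 4.3 Deciding Every Property in Logarithmic Width

Put $a=\sqrt\lambda/20$ and $R=\lceil20/a\rceil+1$. We prove the following lemma in Appendix A.

**Lemma 4.1** (Stretching gadgets). *For every large enough integer $b$, there are at most $R$ programs on coin tosses, each of size at most $20b^3$, with the following property. Let $g_r(q)$ be the probability that program $r$ outputs 1 when heads has probability $q$. For every $\hat q\in[\lambda,1-\lambda]$ there is an index $r=r(\hat q)$ such that*

$$\tfrac14\le g_r(q)\le\tfrac34\quad\text{and}\quad|g_r'(q)|\ge b/2$$

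*for all $q\in[\lambda,1-\lambda]$ with $|q-\hat q|\le a/b$.*

It is essential that $R$ does not depend on $b$.

*Proof of the upper bound in Theorem 1.3.* Let $b$ be a large constant depending on $\eta$. Let $J$ be least with $(2/b)^J<\varepsilon$, and put $\tau=a/(3b)$.

**Derived coins.** For a face $i\in\{1,\dots,d\}$, coin $(i,0)$ shows heads when a roll equals $i$. Given an index $r_{i,j}$, coin $(i,j+1)$ is the output of gadget $r_{i,j}$ on fresh tosses of coin $(i,j)$. The heads probabilities are

$$q_{i,0}=p_i,\qquad q_{i,j+1}=g_{r_{i,j}}(q_{i,j}).$$

By Claim 3.2 and induction, one toss of coin $(i,j)$ is produced by an ROBP of length at most $(20b^3)^j$ and width $O_b(j+1)$.

To *measure* a coin, toss it $O_b(\log J)$ times, count the heads, and report the nearest point $\hat q$ of a fixed $\tau/2$-net of $[\lambda,1-\lambda]$. The net has at most $Ab$ points, where $A$ is independent of $b$. Call the measurement accurate if $|\hat q-q|\le\tau$. If $q\in[\lambda,1-\lambda]$, then by (1) we can make it accurate except with probability $1/(6dJ)$.

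The counting program has $O_b(\log^2J)$ nodes. So for $j<J$, Claim 3.2 implements a measurement of coin $(i,j)$ with length $O_b(\log^2J)\,(20b^3)^j$ and width $O_b(J)$.

**The decision tree.** Each inner node of the following tree makes one measurement.

1. For $j=0,\dots,J-1$ and each $i$, measure coin $(i,j)$. Branch only on the index $r_{i,j}=r(\hat q)$.
2. For $j=J-1,\dots,0$ and each $i$, measure coin $(i,j)$ again. Branch on $\hat q$.

A leaf is *consistent* with a balanced die $p$ if it can be reached when all measurements are accurate for $p$. Along such a run, Lemma 4.1 keeps every $q_{i,j}$ in $[\lambda,1-\lambda]$. So the tree reaches a leaf consistent with $p$ with probability at least $2/3$.

**Analyzing the output.** Suppose that one leaf is consistent with both $p$ and $p'$. The two dice use the same indices $r_{i,j}$. Write $q_{i,j}$ and $q'_{i,j}$ for their heads probabilities. Phase 2 gives $|q_{i,j}-q'_{i,j}|\le2\tau$.

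Let $\hat q$ be the Phase 1 measurement of coin $(i,j)$ in the accurate run for $p$. Both $q_{i,j}$ and $q'_{i,j}$ lie in $[\lambda,1-\lambda]$, within $3\tau=a/b$ of $\hat q$. Lemma 4.1 and the mean value theorem give

$$|q_{i,j+1}-q'_{i,j+1}|\ge\frac b2\,|q_{i,j}-q'_{i,j}|.$$

Hence $|p_i-p'_i|\le(2/b)^J<\varepsilon$ for all $i$. No leaf is therefore consistent with both a die in $A_0$ and a die in $A_1$. Label a leaf 1 exactly when it is consistent with a die in $A_1$, and merge the leaves into two sinks. This program decides the property.

**Analyzing the width and length.** The tree has depth $2dJ$ and arity $O(b)$. In depth-first preorder, $O(bJ)$ nodes are pending at any time. Claim 3.2 gives width $O_b(J)=O_\eta(\log\frac1\varepsilon)$.

In either phase, a depth at which a coin $(i,j)$ is measured contains at most $R^{dJ}(Ab)^{d(J-j)}$ nodes. The length is thus at most

$$O_b(J\log^2J)\cdot\max_j\ R^{dJ}(Ab)^{d(J-j)}(20b^3)^j\ \le\ O_b(J\log^2J)\,\big(20R^dA^d\,b^{d^*}\big)^J.$$

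We have $(b/2)^J=O_b(1/\varepsilon)$, and $\log(20R^dA^db^{d^*})/\log(b/2)$ tends to $d^*$ as $b\to\infty$. For large $b$ the length is $O_\eta(\varepsilon^{-d^*-\eta})$. □

## 5 Dice Problem Lower Bounds

Fix a program of size $S$. For a node or edge $e$, let $\pi_z(e)$ be the probability of visiting $e$ when the die is $z$. For a set $K$ of dice, let $\pi_K(e)=\sum_{z\in K}\pi_z(e)$.

Put $\Lambda=2+d/\lambda$. We say that $y\in K$ *dominates $K$ at $v$* if $\pi_K(v)\le\Lambda\pi_y(v)$. At most $\Lambda$ dice dominate $K$ at any one node. If one does, then $\pi_K(v)\le\Lambda$. All sums over $v$ below range over inner nodes.

### 5.1 One hypothesis against the rest

**Lemma 5.1.** *Let $K$ be a finite set of at least two balanced dice, of diameter at most $\ell\le1$. Suppose that $y\in K$ satisfies*

$$\Pr_y[\text{output}\ne y]\le\tfrac13\qquad\text{and}\qquad\sum_{z\in K\setminus\{y\}}\Pr_z[\text{output}=y]\le\tfrac12.$$

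*Then*

$$\sum_{v:\ y\text{ dominates }K\text{ at }v}\min\{\ell^2\pi_y(v),\ \ell^3\}=\Omega(1).$$

*Proof.* Write $\alpha_e=\pi_y(e)$ and $\gamma_e=\pi_{K\setminus\{y\}}(e)$. Both are positive. Let $\kappa=1+d\ell/\lambda$. For every face $\sigma$ and every $z\in K$, the ratio $y_\sigma/z_\sigma$ lies in $[1/\kappa,\kappa]$.

**Sweeping the program.** List the inner nodes in topological order as $v_1,\dots,v_S$. For $i\ge1$, let $C_i$ be the set of edges leaving $\{v_1,\dots,v_i\}$. Let $C_0$ consist of one artificial edge entering the source. For $t\ge0$, define

$$G_i(t)=\sum_{e\in C_i}\min(\alpha_e,\,t\gamma_e).$$

Each $G_i$ is concave, piecewise linear and eventually constant. At the two ends of the sweep,

$$G_0(t)\ge\min(1,t),\qquad G_S(t)\le\tfrac13+\tfrac t2.\tag{3}$$

For the second bound, use $t\gamma_e$ on edges entering a sink labeled $y$, and $\alpha_e$ on the others.

Let $v=v_i$. We pass from $G_{i-1}$ to $G_i$ in two steps. First replace the terms of the edges entering $v$ by the single term $\min(\alpha_v,t\gamma_v)$. This cannot decrease the sum. Then replace that term by the terms of the edges leaving $v$. The edge $e$ for face $\sigma$ satisfies

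$$\alpha_e=y_\sigma\alpha_v,\qquad y_\sigma\gamma_v/\kappa\le\gamma_e\le\kappa\,y_\sigma\gamma_v.$$

So all the ratios $\alpha_e/\gamma_e$ lie in the interval

$$I_v=\Big[\frac{\alpha_v}{\kappa\gamma_v},\ \frac{\kappa\alpha_v}{\gamma_v}\Big].$$

For $t\notin I_v$, all the new minima select the same argument, and the second step changes nothing. For every $t$, the new terms sum to at least $\min(\alpha_v,t\gamma_v)/\kappa$. Therefore

$$G_i\ge G_{i-1}\ \text{ outside }I_v,\qquad G_i\ge G_{i-1}-(\kappa-1)\alpha_v\ \text{ everywhere}.\tag{4}$$

**The energy of the running minimum.** Put $F_0(t)=\min(1,t)$ and $F_i=\min(F_{i-1},G_i)$. These functions are concave, and $F_i\le G_i$ for all $i\ge0$. Let $f_v=F_{i-1}-F_i$. By (4), $f_v$ vanishes outside $I_v$, and $0\le f_v\le(\kappa-1)\alpha_v$.

Let $\mathcal E(F)=\int_0^\infty F'(t)^2\,dt$. Since $F_i'$ is nonincreasing and $f_v\ge0$ has compact support, integration by parts gives $\int F_i'f_v'=-\int f_v\,dF_i'\ge0$. Hence $\mathcal E(F_{i-1})\ge\mathcal E(F_i)+\mathcal E(f_v)$. Summing over $i$,

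$$\sum_v\mathcal E(f_v)\le\mathcal E(F_0)=1.\tag{5}$$

**Counting critical nodes.** Call $v$ *critical* if $I_v$ meets $[1,\frac43]$. At a critical node $\gamma_v\le\kappa\alpha_v$. Since $1+\kappa\le\Lambda$, the die $y$ dominates $K$ there. Also $|I_v|\le\frac43(\kappa^2-1)=O(\ell)$.

Let $a_v=\int f_v$. Only critical nodes change $F_i$ on $[1,\frac43]$, so (3) gives

$$\sum_{v\text{ critical}}a_v\ge\int_1^{4/3}\Big(\frac23-\frac t2\Big)dt=\frac1{36}.$$

For critical $v$ we have $a_v\le|I_v|(\kappa-1)\alpha_v$. Cauchy–Schwarz gives $\max f_v\le\sqrt{|I_v|\,\mathcal E(f_v)}$, so $a_v^2\le|I_v|^3\mathcal E(f_v)$. Together with (5), this yields a constant $C$ such that

$$a_v\le C\ell^2\alpha_v\quad\text{for critical }v,\qquad\sum_{v\text{ critical}}a_v^2\le C\ell^3.$$

By the second bound, the critical nodes with $a_v>72C\ell^3$ contribute at most $1/72$ to $\sum a_v$. The remaining critical nodes contribute at least $1/72$, and each has $a_v\le72C\min\{\ell^2\alpha_v,\ell^3\}$. □

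### 5.2 The direct sum theorem

Call $K$ *dominated at $v$* if some member of $K$ dominates it at $v$.

**Theorem 5.2.** *Suppose that the program identifies every die in a finite set $K$ of at least two balanced dice, of diameter at most $\ell\le1$. Then*

$$\sum_{v:\ K\text{ dominated at }v}\min\{\ell^2\pi_K(v),\ \ell^3\}=\Omega(|K|).$$

*In particular, $S=\Omega(|K|\,\ell^{-3})$.*

*Proof.* Let $m_y=\sum_{z\in K\setminus\{y\}}\Pr_z[\text{output}=y]$. Each die is misidentified with probability at most $1/3$, so $\sum_ym_y\le|K|/3$. At least $|K|/3$ dice therefore have $m_y\le1/2$. Sum Lemma 5.1 over these dice. Each node appears at most $\Lambda$ times, and $\pi_y(v)\le\pi_K(v)$. □

Maximizing over $K\subseteq H$ proves the lower bound in Theorem 1.1.

After its sinks are relabeled, an estimator with accuracy $\varepsilon$ identifies any list with minimum distance greater than $2\varepsilon$. The balanced dice contain the cube $[\lambda,\lambda+\frac1{2d}]^d$. Take a grid of spacing $3\varepsilon$ in this cube. Applying Theorem 5.2 to two adjacent points and to the whole grid gives $S=\Omega(\varepsilon^{-3}+\varepsilon^{-d})$. This proves the lower bounds in Theorem 1.2 for $d\ne3$.

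### 5.3 Four faces

When $d=3$, every scale gives the same bound $\Omega(\varepsilon^{-3})$. We show that the bounds from well separated scales add.

*Proof of the lower bound in Theorem 1.2 for $d=3$.* Let $\delta$ be the power of two with $2\varepsilon<\delta\le4\varepsilon$. Let $H=\delta\mathbb Z^3\cap[\frac18,\frac14)^3$. These dice are balanced for $\lambda=1/8$, and $|H|=\Omega(\varepsilon^{-3})$. The estimator identifies them.

Consider the scales $\ell=2^{-2^j}$ with $j\ge2$ and $\ell\ge2\delta$. There are $T=\Omega(\log\log\frac1\varepsilon)$ of them. At each scale, partition $[\frac18,\frac14)^3$ into dyadic cubes $Q$ of side $\ell_Q=\ell$. We identify each cube with the points of $H$ that it contains. Summing Theorem 5.2 over all cubes at all scales gives

$$\sum_v\ \sum_{Q\text{ dominated at }v}\min\{\ell_Q^2\pi_Q(v),\ \ell_Q^3\}=\Omega(T|H|).\tag{6}$$

Fix $v$, and let $Q$ be maximal under inclusion among the cubes dominated at $v$. Its own term is at most $\ell_Q^3$. Its subcubes at a smaller scale $\ell$ contribute at most $\ell^2\pi_Q(v)\le\Lambda\ell^2$ in total. All smaller scales are at most $\ell_Q^2$, so together they contribute at most $2\Lambda\ell_Q^4$.

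Thus $Q$ and its subcubes contribute $O(\ell_Q^3)$, a constant times the volume of $Q$. The maximal cubes are disjoint, so the inner sum in (6) is $O(1)$. Hence $S=\Omega(T|H|)$. □

For this list $\rho(H)=\Theta(\varepsilon^{-3})$, so identifying it requires size $\Omega(\rho\log\log\rho)$.

### 5.4 Hard properties

*Proof of the lower bound in Theorem 1.3.* For $d\le3$, take two balanced dice at distance $\varepsilon$. Theorem 5.2 gives $nw=\Omega(\varepsilon^{-3})$.

For $d\ge4$ we use Shannon's counting argument [Sha49]. Take a grid $H$ of $\Omega(\varepsilon^{-d})$ balanced dice with spacing $\varepsilon$. Each of its $2^{|H|}$ ordered bipartitions is a property at resolution $\varepsilon$, and a program decides at most one of them.

Up to relabeling and padding of states, there are at most $w^{(d+1)nw}2^w$ ROBPs of length $n$ and width $w$ with binary answers. Summing over $n$ and $w$, there are $2^{O(s)}$ with $nw\log(2w)\le s$. So some bipartition requires $nw\log(2w)=\Omega(|H|)$. □

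## A Proofs from Section 4

*Proof of Lemma 4.1.* Let $t=b^2$ and $M=10b$. The gadgets are indexed by the multiples $r$ of $\lfloor ab\rfloor$ in $[0,M)$. For large $b$ there are at most $R$ of them. Gadget $r$ tosses the coin $t$ times and keeps the number $X$ of heads modulo $2M$. It outputs

$$\phi(X)=\lfloor(X-r)/M\rfloor\bmod2.$$

Its size is at most $2Mt=20b^3$.

Given $\hat q$, choose $r$ and $x_0\in r+M\mathbb Z$ with $|x_0-t\hat q|\le ab$. Let $q\in[\lambda,1-\lambda]$ satisfy $|q-\hat q|\le a/b$. The standard deviation $s$ of $X$ lies between $b\sqrt{\lambda/2}$ and $b/2$, so

$$|x_0-tq|\le2ab\le0.15\,s.$$

We use the integral and local de Moivre–Laplace theorems. Both hold uniformly for $q\in[\lambda,1-\lambda]$ as $b\to\infty$.

**The value.** For large $b$, $\Pr[X\ge x_0]\in[0.4,0.6]$. By Chebyshev's inequality, $|X-x_0|<M$ with probability at least $0.99$. On that event, $\phi(X)$ takes one value when $X\ge x_0$ and the other when $X<x_0$. So $g_r(q)\in[\frac14,\frac34]$.

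**The derivative.** Let $Y\sim\mathrm{Bin}(t-1,q)$. Then

$$g_r'(q)=t\,\mathbb E[\phi(Y+1)-\phi(Y)]=t\sum_{x\in r+M\mathbb Z}\pm\Pr[Y=x-1].$$

For large $b$, the term of $x_0$ satisfies

$$\Pr[Y=x_0-1]\ge(1-o(1))\,\frac{e^{-0.15^2/2}}{\sqrt{2\pi}\,s}\ge\frac{0.7}b.$$

Every other point $x-1$ in the sum is more than $9b$ away from the mode of $Y$. Attach to it the block of $9b$ consecutive integers that starts there and extends toward the mode. These blocks are disjoint. By unimodality, $\Pr[Y=x-1]$ is at most $1/(9b)$ times the probability of its block. So the other terms sum to at most $1/(9b)$, and

$$|g_r'(q)|\ge b^2\Big(\frac{0.7}b-\frac1{9b}\Big)\ge\frac b2.\qquad\square$$
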